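\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\>{\rangle}
\def\<{\langle}
\def\polylog{{\rm polylog}}
\def\poly{{\rm poly}}
\def\dist{{\rm dist}}
\def\C{\mathbb{C}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\allowdisplaybreaks

\begin{document}

\title{The Quantum Gram-Schmidt Transform: Optimal Query Complexity and Applications to State Read-out and Orthogonal Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gram-Schmidt orthonormalization of the $n$ columns of a matrix $A$ defines a change of basis $|k\>\mapsto|t_k\>$, the factor $Q$ of the QR decomposition. Existing quantum Gram-Schmidt procedures build the vectors one after another, so they are fast only when there are few vectors. We show that the entire transform can be applied to an arbitrary superposition with $O(\kappa\log(n/\epsilon))$ queries to a block-encoding of $A$, where $\kappa$ is the condition number and $\epsilon$ is the error in spectral norm. The gate overhead is polylogarithmic, and linearly dependent columns are discarded coherently. We prove a matching lower bound in all three parameters. The factor $\log n$, which does not occur for linear systems or for the polar decomposition, is needed even to measure a known state in the Gram-Schmidt basis. The transform gives state read-out in Gram-Schmidt coordinates with no assumption of low rank, and block-encodings of Cholesky factors. The same method gives a quantum orthogonal polynomial transform of polylogarithmic size for every Muckenhoupt $A_2$ weight on the circle or the interval, given access to partial sums of the weight and its reciprocal. No symmetry or closed formula for the polynomials is required.
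\end{abstract}

\maketitle

\section{Introduction}

Quantum linear algebra can act on matrices of exponential size. Linear system solvers~\cite{HHL,Costa} apply the inverse of a matrix, and the quantum singular value transformation~\cite{GSLW} applies general functions of its singular values, with query costs independent of the dimension. Much of classical linear algebra rests on a different operation, Gram-Schmidt orthonormalization. It underlies the QR and Cholesky decompositions, nested least squares and orthogonal polynomials. It depends on the order of the vectors, so it is not a transformation of singular values.

The operation also matters for the read-out problem, that of extracting classical information from the output of a quantum algorithm~\cite{Aaronson}. Zhang, Hsieh, Liu and Tao~\cite{ZHLT} observed that an output state usually lies in the span of the input vectors, and proposed to read it out in a Gram-Schmidt basis of that span. Their quantum Gram-Schmidt process selects and orthonormalizes a basis with $O(r^{27}\kappa^{14r})$ queries, for rank $r$ and condition number $\kappa$. Cook~\cite{Cook} gave a procedure for orthogonalizing states specified by circuits. Li and Liu~\cite{LiLiu} orthonormalize $n$ vectors, with classical output, using a number of queries quadratic in $n$. All of these follow the classical recursion, in which each new vector is orthogonalized against those already built. Their cost is therefore at least linear in the number of vectors.

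In this work, we remove the recursion and determine the query complexity of Gram-Schmidt orthonormalization as a quantum operation. Let $A\in\C^{d\times n}$ have columns $a_0,\dots,a_{n-1}$, and let $P_j$ be the orthogonal projector onto the span of the first $j$ of them. Put
\begin{equation}\label{eq_Q}
t_k=\frac{(I-P_k)a_k}{\|(I-P_k)a_k\|},\qquad Q=\sum_{k=0}^{n-1}|t_k\>\<k|,
\end{equation}
with $t_k=0$ when $a_k$ depends on the earlier columns. We call $Q$ the \emph{Gram-Schmidt transform} of $A$.

A single vector $t_k$ is the solution of a linear system. The difficulty is to produce a superposition of the $t_k$ without leaving a record of $k$. Our starting point is that $P_jt_k=t_k$ for $j>k$ and $P_jt_k=0$ otherwise, and that $P_j$ can be obtained directly from the first $j$ columns of $A$. Hence $k$ can be computed from $|t_k\>$, and so erased, by a binary search of $\log_2n$ steps. We then show that this logarithm cannot be avoided by any algorithm.

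Several ingredients have precedents. Preparing a basis vector and then erasing its label is Kitaev's route to the Fourier transform~\cite{Kitaev}. Following a path of regularized problems is a known method for linear systems~\cite{LinTong,Dalzell,Berry26}. To avoid additional logarithms we use the transducers of Belovs, Jeffery and Yolcu~\cite{BJY}. Transducers for reflections appear in Refs.~\cite{ARZ,CGWZ}, and Low~\cite{Low} gives a general theory that turns analytic transfer functions into circuits of high precision. Our Lemma~\ref{lem_compose} is an instance of that method, for which we give a direct proof. Finally, the logarithmic norm of triangular truncation~\cite{KP} is known to enter the perturbation theory of the Cholesky factor~\cite{DOV,EM}, and our lower bound exploits the same phenomenon.

The method also applies to orthogonal polynomials, which are the Gram-Schmidt vectors of the monomials. Fast quantum transforms were recently found for Hermite polynomials~\cite{Hermite} and for other families of the Askey scheme~\cite{PSHC,DuongHosters,Hahn,UnitaryQFT}. These constructions use the special algebraic structure of the family. We show that an analytic condition on the weight is enough. The resulting class does not contain all the Askey families, but it contains, for example, every weight bounded between two positive constants.

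\begin{theorem}[Informal]\label{thm_informal}
Let $w$ be a weight on the $n$-th roots of unity or on $n$ Chebyshev nodes, with Muckenhoupt $A_2$ constant at most $\omega$. Given access to partial sums of $w$ and $1/w$, the $n\times n$ orthogonal polynomial transform of $w$ can be implemented to error $\epsilon$ with $\omega\,\polylog(n\omega/\epsilon)$ gates and queries.
\end{theorem}

\medskip
\textit{Main Result.} A unitary $U_A$ is a \emph{block-encoding} of $A$ if $A$ is its upper left block. A query is a use of $U_A$ or $U_A^\dagger$, possibly controlled. A circuit \emph{$\epsilon$-encodes} $Q$ if its upper left block is within $\epsilon$ of $Q$ in spectral norm.

\begin{theorem}\label{thm_main}
Let $d\ge n\ge1$, $\kappa\ge2$ and $0<\epsilon\le1/4$. The number of queries necessary and sufficient to $\epsilon$-encode the Gram-Schmidt transform of every block-encoded $A\in\C^{d\times n}$ with singular values in $[1/\kappa,1]$ is
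\[
\Theta\big(\kappa\log(n/\epsilon)\big).
\]
\end{theorem}

For comparison, symmetric orthonormalization $A(A^\dagger A)^{-1/2}$ takes $O(\kappa\log(1/\epsilon))$ queries~\cite[Theorem 26]{GSLW}. Respecting the order of the vectors thus adds exactly a term of order $\kappa\log n$. Section~\ref{sec_frame} presents the algorithm and the lower bound, and Section~\ref{sec_app} presents the applications.

\section{Gram-Schmidt Transform Framework}\label{sec_frame}

The algorithm allows dependent columns and any $d$. Let $e_k=|k\>$, and let $E_j$ be the projector onto $e_0,\dots,e_{j-1}$. We call $A$ \emph{$\kappa$-regular} if $\|A\|\le1$ and, for every $j$, all nonzero singular values of $AE_j$ are at least $1/\kappa$.

Call $k$ a \emph{pivot} if $t_k\ne0$. A matrix with $\|A\|\le1$ is $\kappa$-regular as soon as its submatrix of pivot columns has least singular value at least $1/\kappa$. Indeed, $AE_jA^\dagger=\sum_{k<j}a_ka_k^\dagger$ dominates the same sum over pivots, and the two sums have the same range. In particular, the matrices in Theorem~\ref{thm_main} are $\kappa$-regular. Appending zero columns, we assume $n=2^L$ in the algorithm.

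We first describe an ideal circuit made of exact reflections. We then implement all of its reflections together, and finally prove optimality.

\subsection{Reduction to Reflections}

For a matrix $B$, let $P_B$ be the projector onto its range. We call $I-2P_B$ a \emph{gapped reflection of cost $K\ge2$} if the nonzero singular values of $B$ lie in $[1/K,1/\sqrt2]$ and $B$ is block-encoded by a circuit that makes one query.

We use a data register containing $\C^d\oplus\C^n$ and the matrices
\begin{equation}\label{eq_B}
B_{\mu,j}=\frac12\begin{pmatrix}A\\ \mu I\end{pmatrix}E_j,\qquad 0\le\mu\le1.
\end{equation}
Each is block-encoded by one controlled query, one-qubit rotations and comparisons of indices. Let $P_{\mu,j}$ project onto its range. Then $I-2P_{\mu,j}$ is a gapped reflection, of cost $2/\mu$ if $\mu>0$ and of cost $2\kappa$ if $\mu=0$. We identify $t_k$ with $t_k\oplus0$ and $P_j$ with $P_{0,j}$.

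The threshold $j$ may be a function of other registers, and the reflection may be controlled by a qubit. This only replaces $B$ by a direct sum of matrices (\ref{eq_B}) and zero matrices, so the cost is unchanged.

A \emph{test} of a projector $P$ is the gate $\sigma_x\otimes P+I\otimes(I-P)$. It is a controlled $I-2P$ between two Hadamard gates. Since the ranges are nested,
\begin{equation}\label{eq_diff}
I-2(P_{\mu,k+1}-P_{\mu,k})=(I-2P_{\mu,k+1})(I-2P_{\mu,k}).
\end{equation}
Two gapped reflections therefore test for the $k$-th Gram-Schmidt vector of $B_{\mu,n}$.

To prepare $t_k$, we decrease $\mu$ geometrically. Let $J=\lceil\log_2\kappa\rceil$, let $\mu_i=2^{-i}$ for $0\le i\le J$, and let $\mu_{J+1}=0$. Denote by $u_k^{(i)}$ the $k$-th Gram-Schmidt vector of $B_{\mu_i,n}$, and set $u_k^{(-1)}=0\oplus e_k$. This path starts at a known state and ends at $t_k$. The next lemma, proved in Appendix~\ref{app_path}, controls the size and the phase of its overlaps.

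\begin{lemma}\label{lem_path}
If $A$ is $\kappa$-regular and $k$ is a pivot, then $\<u_k^{(i)}|u_k^{(i-1)}\>$ is real and at least $1/2$ for $0\le i\le J+1$.
\end{lemma}

We move along the path by fixed-point amplitude amplification, in the following form.

\begin{lemma}[{\cite[Theorem 27]{GSLW}}]\label{lem_fp}
For $\gamma,\delta\in(0,1/2]$ there is a circuit, depending only on $\gamma$ and $\delta$, with the following property. It uses $O(\gamma^{-1}\log(1/\delta))$ elementary gates and tests of $|\psi\>\<\psi|$ and $|\psi'\>\<\psi'|$. Whenever $\<\psi'|\psi\>$ is real and at least $\gamma$, it maps $|\psi\>|0\>$ to within $\delta$ of $|\psi'\>|0\>$ in $\ell^2$ norm.
\end{lemma}

It remains to erase the index.

\begin{lemma}\label{lem_search}
There is a circuit $\mathcal S$ with $L$ gapped reflections of cost $2\kappa$ such that $\mathcal S|0\>|t_k\>=|k\>|t_k\>$ for every pivot $k$.
\end{lemma}

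\begin{proof}
Let $y_{L-1}\cdots y_0$ be the bits of the first register. For $\ell=L-1,\dots,0$, put $j=2^\ell+\sum_{m>\ell}y_m2^m$, apply the test of $P_j$ with target $y_\ell$, and then flip $y_\ell$. The threshold $j$ does not depend on the target. On $|t_k\>$, this step leaves the data unchanged and sets $y_\ell=1$ exactly when $k\ge j$. By induction, it writes the $\ell$-th bit of $k$.
\end{proof}

\begin{algorithm}[H]
\caption{Gram-Schmidt Transform (ideal circuit)}
\label{alg}
\begin{algorithmic}[1]
\Require A state $\sum_kc_k|k\>$, the reflections $I-2P_{\mu,j}$, and the precision $\epsilon$.
\Ensure The vector $\sum_kc_k|t_k\>$, up to error $\epsilon/2$, in the branch where all ancillas are zero.
\State Conditioned on $k$, prepare $u_k^{(-1)}$ in the data register.
\For{$i=0$ to $J+1$}
\State Conditioned on $k$, apply Lemma~\ref{lem_fp} from $u_k^{(i-1)}$ to $u_k^{(i)}$, with $\gamma=1/2$ and $\delta_i=\epsilon\,2^{i-J-3}$.
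\EndFor
\State Set a flag qubit to $1$, and apply the test of $P_{k+1}-P_k$ with the flag as target.
\State Apply $\mathcal S^\dagger$, and take the data register as the output.
\end{algorithmic}
\end{algorithm}

\subsection{Implementation of the Reflections}

Approximating each reflection separately would multiply its cost by a logarithm of the precision. The next lemma pays for precision only once.

\begin{lemma}\label{lem_compose}
Let $V=C_M\mathsf R_MC_{M-1}\cdots\mathsf R_1C_0$, where the $C_i$ are known circuits and $\mathsf R_i$ is a gapped reflection of cost $K_i$. Put $\Lambda=\sum_iK_i$ and $K=\max_iK_i$. For $\delta\in(0,1/2]$, one can $\delta$-encode $V$ with
\[
O\big(\Lambda+K\log(1/\delta)\big)
\]
queries. The number of gates per query is polynomial in $\log(\Lambda/\delta)$ and in the total size of the $C_i$ and of the block-encoding circuits.
\end{lemma}

The proof, in Appendix~\ref{app_compose}, replaces each reflection by a lossless filter of second order whose response to a constant signal is exactly that reflection. Two queries advance all $M$ filters by one time step. Applying the lemma to Algorithm~\ref{alg} gives the upper bound, with the details in Appendix~\ref{app_upper}.

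\begin{theorem}\label{thm_upper}
Let $A\in\C^{d\times n}$ be $\kappa$-regular, let $U_A$ act on $q$ qubits, and let $0<\epsilon\le1/4$. The Gram-Schmidt transform of $A$ can be $\epsilon$-encoded with $O(\kappa\log(n/\epsilon))$ queries and $\kappa\,\poly(q,\log(\kappa/\epsilon))$ one- and two-qubit gates.
\end{theorem}

\subsection{Lower Bound}

The hard instance is a matrix very close to the identity whose Gram-Schmidt basis is far from the standard basis. Let $T$ be the $n\times n$ strictly upper triangular matrix with $T_{jk}=1/(k-j)$ for $k>j$. Consider
\begin{equation}\label{eq_hard}
Y=e^{-i\eta(T+T^\dagger)}\,e^{2i\eta T},\qquad \eta=\frac{\pi}{2\ln n}.
\end{equation}
This product is already a QR decomposition. Since $T-T^\dagger$ has bounded norm, $\|Y-I\|=O(1/\log n)$. On the other hand, $T+T^\dagger$ acts on the constant vector approximately as $2\ln n$, so the unitary factor almost reverses that vector. Appendix~\ref{app_lower} turns this into the following result.

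\begin{theorem}\label{thm_lower}
Let $\kappa\ge2$, and consider block-encoded $n\times n$ matrices with singular values in $[1/\kappa,1]$.
\begin{enumerate}
\item[(a)] For $0<\epsilon\le1/4$, a circuit that $\epsilon$-encodes $Q$ on every such input makes $\Omega(\kappa\log(n/\epsilon))$ queries.
\item[(b)] For all sufficiently large $n$ there is a fixed, known state $|v\>$ such that sampling $k$ from the distribution $|\<t_k|v\>|^2$, to total variation distance $1/4$, requires $\Omega(\kappa\log n)$ queries.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm_upper} and \ref{thm_lower} together prove Theorem~\ref{thm_main}, since the hard instances can be padded with zero rows.

\section{Applications}\label{sec_app}

\subsection{State read-out}

The inverse transform writes the Gram-Schmidt coordinates of a state into the computational basis.

\begin{corollary}\label{cor_read}
Let $A$ be $\kappa$-regular and $0<\epsilon\le1/4$.
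\begin{enumerate}
\item[(a)] One copy of any pure or mixed state $\rho$ supported on the range of $A$ can be converted to $Q^\dagger\rho Q$, to trace distance $\epsilon$, with $O(\kappa\log(n/\epsilon))$ queries.
\item[(b)] From $O(\epsilon^{-2})$ copies of any state $|v\>$ and $O(\kappa\epsilon^{-2}\log(n/\epsilon))$ queries, one obtains a classical step function that, with probability at least $2/3$, approximates all the least-squares residuals $\|(I-P_j)v\|^2$, $0\le j\le n$, to within $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
If a block of a unitary maps a unit vector to within $\delta$ of a unit vector, the full output is within $\sqrt{2\delta}$ of that vector. For (a), apply this to a purification of $\rho$ and the inverse of the circuit in Theorem~\ref{thm_upper}, with $\delta=\epsilon^2/2$.

For (b), test $P_n$, apply $\mathcal S$ and measure. Report $n$ if the test fails, and the index otherwise. The outcome is at least $j$ with probability $\|(I-P_j)v\|^2$. Lemma~\ref{lem_compose} samples this distribution to total variation distance $\epsilon/2$. By the Dvoretzky-Kiefer-Wolfowitz inequality~\cite{Massart}, $O(\epsilon^{-2})$ samples estimate a distribution function uniformly to within $\epsilon/2$.
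\end{proof}

Both parts remain efficient when the rank is exponentially large. In the low-rank setting of Ref.~\cite{ZHLT}, one has an oracle $|i\>|0\>\mapsto|i\>|s_i\>$ for $r$ selected unit vectors with Gram matrix $C$. Projecting the first register onto the uniform superposition block-encodes the matrix with columns $s_i/\sqrt r$, so we may take $\kappa=O(\sqrt{r/\sigma_{\min}(C)})$. Part (a) and tomography in dimension $r$~\cite{OW} give the coordinates $\<t_k|v\>$, up to a global phase and $\ell^2$ error $\epsilon$, from $O(r\epsilon^{-2})$ copies and $\tilde O(r^{3/2}\sigma_{\min}^{-1/2}(C)\epsilon^{-2})$ queries. Mixed states cost a further factor $r$.

The corresponding step of Ref.~\cite{ZHLT} takes $O(r^4\epsilon^{-2})$ copies and $O(r^{10}\sigma_{\min}^{-4}(C)\epsilon^{-2})$ queries. That step also estimates $C$ and converts the coordinates to the basis $\{s_i\}$, which Corollary~\ref{cor_read} does not do.

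\subsection{QR and Cholesky decompositions}

If the columns of $A$ are independent, then $R=Q^\dagger A$ is upper triangular with positive diagonal. It satisfies $A=QR$ and $A^\dagger A=R^\dagger R$, and its inverse is $A^+Q$. The matrix $A^+/(2\kappa)$ can be $\epsilon$-encoded with $O(\kappa\log(\kappa/\epsilon))$ queries~\cite[Theorem 41]{GSLW}. Multiplying block-encodings gives the following.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm_main}, the Cholesky factor $R$ of $A^\dagger A$ can be $\epsilon$-encoded with $O(\kappa\log(n/\epsilon))$ queries, and $R^{-1}/(2\kappa)$ with $O(\kappa\log(n\kappa/\epsilon))$ queries.
\end{corollary}

The transform contains the linear system problem. If $U_b$ is a unitary with $U_be_{n-1}=b$ and $Z$ is invertible, the last Gram-Schmidt vector of $Z^\dagger U_b$ is proportional to $Z^{-1}b$. By the hardness result of Ref.~\cite{HHL}, simulating the transform for sparse matrices with $\kappa=\polylog(n)$ is therefore BQP-hard.

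\subsection{Orthogonal polynomial transforms}

Let $n=2^L$, and for $x\in\{0,\dots,n-1\}$ take either of the families of nodes
\[
z_x=e^{2\pi ix/n},\qquad\text{or}\qquad z_x=\cos\theta_x,\quad\theta_x=\frac{\pi(x+\frac12)}{n}.
\]
Given weights $w_x>0$ with sum $1$, let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials of the measure $\sum_xw_x\delta_{z_x}$, with $\deg p_k=k$ and positive leading coefficients. The orthogonal polynomial transform is the unitary
\begin{equation}
Q_w:|k\>\longmapsto\sum_x\sqrt{w_x}\,p_k(z_x)|x\>.
\end{equation}
The $A_2$ constant of the weight is
\begin{equation}\label{eq_A2}
[w]=\max_{\mathcal I}\ \frac{1}{|\mathcal I|^2}\sum_{x\in\mathcal I}w_x\sum_{x\in\mathcal I}w_x^{-1},
\end{equation}
where $\mathcal I$ runs over intervals of indices, taken cyclically for the roots of unity. We assume an oracle that returns $\sum_{x<j}w_x$ and $\sum_{x<j}w_x^{-1}$ to a requested precision. It can be a table in a quantum random access memory, or a circuit when the sums are efficiently computable.

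\begin{theorem}\label{thm_poly}
If $[w]\le\omega$, then $Q_w$ can be $\epsilon$-encoded with $\omega\,\polylog(n\omega/\epsilon)$ gates and oracle calls.
\end{theorem}

As an example, let $w_x\propto h_x(\sin\theta_x)^\gamma$, where $|\gamma|\le1$ and $h$ is an arbitrary sequence between two positive constants. Comparison with a harmonic sum gives $[w]=O(\log n)$. The case $\gamma=1$, $h=1$ is the discretized Legendre weight.

In this example the weighted Chebyshev basis has condition number of order $n^{|\gamma|/2}$, so Theorem~\ref{thm_upper} alone is too slow. However, the binary search uses only the nested subspaces, and any well-conditioned matrices with these ranges will do. We use the weighted partial-sum operators of the Fourier or Chebyshev series. Their boundedness for $A_2$ weights goes back to Hunt, Muckenhoupt and Wheeden~\cite{HMW}. Appendix~\ref{app_poly} block-encodes them and proves the theorem.

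\section{Conclusion and discussion}

The Gram-Schmidt transform of $n$ vectors has quantum query complexity $\Theta(\kappa\log(n/\epsilon))$. A binary search over nested subspaces replaces the $n$ steps of the classical recursion, and its length is optimal up to a constant. This makes QR and Cholesky factors, read-out in an ordered basis, and a large class of orthogonal polynomial transforms available in exponentially large dimension.

We have taken the order of the vectors as given. Choosing a well-conditioned basis among redundant vectors, as in the sampling stage of Ref.~\cite{ZHLT}, is a separate task. Our lower bound concerns general block-encodings, and we do not know whether the factor $\log n$ persists for oracles normalized by the Frobenius norm. It would also be interesting to extend Theorem~\ref{thm_poly} to all doubling weights.

\appendix

\section{Proof of Lemma~\ref{lem_path}}\label{app_path}

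\begin{proof}
Let $A'$ consist of the columns $a_0,\dots,a_k$, and put $G=A'^\dagger A'$. A vector in $\ker G$ with nonzero $k$-th entry would express $a_k$ through earlier columns. Since $k$ is a pivot, $e_k\perp\ker G$. The spectral measure $\nu$ of $G$ in the state $e_k$ is therefore supported on $[\kappa^{-2},1]$.

For $\mu\ge0$ define
\[
y(\mu)=\begin{pmatrix}A'\\ \mu I\end{pmatrix}(G+\mu^2I)^{-1}e_k,
\]
using the pseudoinverse when $\mu=0$. This vector lies in the span of columns $0,\dots,k$ of $2B_{\mu,n}$. Its inner product with column $\ell\le k$ equals $\delta_{\ell k}$. Hence $y(\mu_i)$ is a positive multiple of $u_k^{(i)}$.

For $0\le\mu'\le\mu$,
\begin{align*}
\<y(\mu'),y(\mu)\>&=\int\frac{\lambda+\mu\mu'}{(\lambda+\mu^2)(\lambda+\mu'^2)}\,d\nu(\lambda)\\
&\ge\int\frac{d\nu(\lambda)}{\lambda+\mu^2}=\|y(\mu)\|^2.
\end{align*}
The normalized overlap is thus real and at least
\[
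\frac{\|y(\mu)\|}{\|y(\mu')\|}\ge\min_{\kappa^{-2}\le\lambda\le1}\sqrt{\frac{\lambda+\mu'^2}{\lambda+\mu^2}}.
\]
This is at least $1/2$ when $\mu'=\mu/2$. It is at least $1/\sqrt2$ when $\mu'=0$ and $\mu=\mu_J\le1/\kappa$. These two cases cover $1\le i\le J+1$.

For $i=0$ we have $\<0\oplus e_k,y(1)\>=\int(\lambda+1)^{-1}d\nu=\|y(1)\|^2$. The normalized overlap is $\|y(1)\|\ge1/\sqrt2$.
\end{proof}

\section{Proof of Lemma~\ref{lem_compose}}\label{app_compose}

\begin{proof}
We build a filter for one reflection, connect the filters in series, and bound the time that the series takes to settle.

\emph{One filter.} Let $V$ act on $\cH$. Adding ancillas, we embed $\cH$ in a space $\cK$, with projector $\Pi$ onto $\cH$, so that $\mathsf R_i=I-2P_{B_i}$ with $B_i=\Pi U_i\Pi_i$. Here $\Pi_i$ is a known projector, and the unitary $U_i$ makes one query. Put
\[
W_i=(2\Pi-I)(I-2U_i\Pi_iU_i^\dagger).
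\]
Let $h\in\cH$ be a unit eigenvector of $B_iB_i^\dagger$ with eigenvalue $\sigma^2$. If $\sigma=0$, then $W_ih=h$. Otherwise
\[
U_i\Pi_iU_i^\dagger h=\sigma^2h+\sigma\sqrt{1-\sigma^2}\,h^\perp
\]
for a unit vector $h^\perp\perp\cH$. The span of $h$ and $h^\perp$ is invariant, and on it
\[
W_i=\begin{pmatrix}c&-s\\ s&c\end{pmatrix},\qquad c=1-2\sigma^2,\quad s=\sqrt{1-c^2}.
\]

Let $b=1-1/K_i$ and $\tau=\sqrt{1-b^4}$. The $i$-th filter has a memory $x_t\in\cK$ with $x_0=0$. It turns inputs $f_t\in\cH$ into outputs $g_t\in\cH$ by the rule
\begin{align}
g_t&=-b^2f_t+\tau\Pi x_t,\label{eq_out}\\
x_{t+1}&=W_i(\tau f_t+Dx_t),\qquad D=b^2\Pi+I-\Pi.\label{eq_mem}
\end{align}
This step is unitary on $\cH\oplus\cK$: it mixes $f_t$ and $\Pi x_t$ by a known $2\times2$ orthogonal matrix, and then applies $W_i$ to the memory. In generating functions, $\sum_tg_tz^t=F_i(z)\sum_tf_tz^t$, where
\[
F_i(z)=-b^2I+\tau^2z\,\Pi(I-zW_iD)^{-1}W_i\big|_{\cH}.
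\]
Inverting a matrix of size at most two shows that $h$ is an eigenvector of $F_i(z)$ with eigenvalue
\begin{equation}\label{eq_transfer}
\begin{cases}
\dfrac{z-b^2}{1-b^2z},&\sigma=0,\\[3mm]
-\dfrac{z^2-c(1+b^2)z+b^2}{1-c(1+b^2)z+b^2z^2},&\sigma>0.
\end{cases}
\end{equation}
At $z=1$ these values are $1$ and $-1$, so $F_i(1)=\mathsf R_i$ exactly.

For $\sigma>0$, the assumption $1-b\le\sigma\le1/\sqrt2$ gives
\[
0\le c\le1-2(1-b)^2\le\frac{2b}{1+b^2}.
\]
The numerator in (\ref{eq_transfer}) then has conjugate roots of modulus $b$. In both cases the eigenvalue is, up to sign, a product of at most two factors $(z-\alpha)/(1-\bar\alpha z)$ with $|\alpha|\le b$.

Let $\xi=1+1/(2K)$. Then $1-b\xi\ge1/(2K_i)$, so there are no poles in $|z|\le\xi$. On $|z|=\xi$,
\[
\left|\frac{z-\alpha}{1-\bar\alpha z}\right|\le1+\frac{(\xi-1)(1+|\alpha|)}{1-|\alpha|\xi}\le1+\frac{2K_i}{K}.
\]
Hence $\|F_i(z)\|\le e^{4K_i/K}$ on that circle. The product
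\[
F(z)=C_MF_M(z)\cdots C_1F_1(z)C_0=\sum_{m\ge0}F^{(m)}z^m
\]
is analytic in a neighborhood of $|z|\le\xi$ and satisfies
\begin{equation}\label{eq_growth}
F(1)=V,\qquad\max_{|z|=\xi}\|F(z)\|\le e^{4\Lambda/K}.
\end{equation}

\emph{The circuit.} Let $N$ be the least power of two with $N\ge4\Lambda+K\ln(16/\delta)$. Add a position register whose values are $4N$ time slots and $M$ memories, and work in
\[
(\C^{4N}\otimes\cH)\oplus(\C^M\otimes\cK).
\]
Spread the input $\psi$ uniformly over the slots, with zero amplitude on the memories.

In round $t=0,\dots,4N-1$, first apply $C_0$ in slot $t$. Then, for $i=1,\dots,M$, mix slot $t$ with memory $i$ as in (\ref{eq_out}) and (\ref{eq_mem}), and apply $C_i$ in slot $t$. End the round by applying $\bigoplus_iW_i$ to the memories. This last operation needs only two queries, because the $U_i$ differ only in known gates, which can be controlled by the position. Each round has the gate count stated in the lemma.

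The rounds run the filters in series on the constant input $\psi/\sqrt{4N}$. At the end, slot $t$ holds
\[
\frac{(V-Z_t)\psi}{\sqrt{4N}},\qquad Z_t=V-\sum_{m\le t}F^{(m)}.
\]
Projecting the position onto the uniform superposition of the last $N$ slots gives a block-encoding of
\[
X=\frac12(V-\bar Z),\qquad\bar Z=\frac1N\sum_{t=3N}^{4N-1}Z_t.
\]

\emph{The error.} We have $\sum_{t\ge0}Z_tz^t=(V-F(z))/(1-z)$, and the singularity at $z=1$ is removable. The mean of $|1-z|^{-2}$ on $|z|=\xi$ is $1/(\xi^2-1)\le K$. For a unit vector $\psi$, Parseval's identity and (\ref{eq_growth}) give
\[
\sum_{t\ge0}\|Z_t\psi\|^2\xi^{2t}\le4Ke^{8\Lambda/K}.
\]
By the Cauchy-Schwarz inequality, $N\ge K$ and $\ln\xi\ge1/(3K)$,
\[
\|\bar Z\|\le2\sqrt{K/N}\,e^{4\Lambda/K}\xi^{-3N}\le2e^{(4\Lambda-N)/K}\le\frac\delta8.
\]
Thus $\|X-V/2\|\le\delta/16$.

One round of oblivious amplitude amplification~\cite{BCCKS} uses the circuit or its inverse three times and block-encodes $3X-4XX^\dagger X$. This expression equals $V$ at $X=V/2$, and it is $15$-Lipschitz on contractions. The result is within $\delta$ of $V$, and the number of queries is $24N$.
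\end{proof}

\section{Proof of Theorem~\ref{thm_upper}}\label{app_upper}

\begin{proof}
We first bound the error of Algorithm~\ref{alg}. All steps before $\mathcal S^\dagger$ use the index register only as a control. If $k$ is a pivot, Lemmas~\ref{lem_path} and \ref{lem_fp} show that these steps produce $|k\>|t_k\>$, with flag and ancillas zero, up to an error of norm at most $\sum_i\delta_i\le\epsilon/2$. If $k$ is not a pivot, the circuit is still well defined through (\ref{eq_diff}). In that case $P_{k+1}-P_k=0$, so the flag remains $1$ and the component with flag $0$ vanishes exactly.

The error vectors for different $k$ are orthogonal. The error is therefore at most $\epsilon/2$ on every superposition. By Lemma~\ref{lem_search}, $\mathcal S^\dagger$ sends $|k\>|t_k\>$ to $|0\>|t_k\>$ and does not touch the flag. The ideal circuit thus $(\epsilon/2)$-encodes $Q$.

Next we add up the costs. Iteration $i$ uses $O(\log(1/\delta_i))$ gapped reflections, each of cost at most $2^{i+1}$. The test for $u_k^{(-1)}$ needs no query. The last two steps use $L+2$ reflections of cost $2\kappa$. Since $2^J\le2\kappa$, we have $K=O(\kappa)$ and
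\begin{align*}
\Lambda&=O\Big(\sum_{i=0}^{J+1}2^i\big(\log(1/\epsilon)+J+3-i\big)+\kappa(L+2)\Big)\\
&=O\big(\kappa\log(n/\epsilon)\big).
\end{align*}
Lemma~\ref{lem_compose} with $\delta=\epsilon/2$ gives the query bound. The ideal circuit has $O(L+J\log(\kappa/\epsilon))$ reflections, and each comes with $\poly(q)$ known gates. This gives the gate bound.
\end{proof}

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

\begin{proof}
Let $m$ be the number of queries. We treat the dependence on $n$ and on $\epsilon$ separately.

\emph{Dependence on $n$.} Let $n$ be large enough that $\eta\le1/20$ in (\ref{eq_hard}). We may assume that $n$ is even, since a diagonal entry $1$ can be appended. Put $S=T+T^\dagger$ and $H=T-T^\dagger$, so that $2T=S+H$. The matrix $H$ is a finite section of the Toeplitz operator with symbol $\pm i(\pi-\theta)$ on $(0,2\pi)$. Hence $\|H\|\le\pi$, which is Hilbert's inequality.

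The function $Y(s)=e^{-isS}e^{is(S+H)}$ satisfies $Y(0)=I$ and $Y'(s)=ie^{-isS}He^{isS}Y(s)$. Since $S$ is Hermitian, the coefficient has norm at most $\pi$. Therefore
\begin{equation}\label{eq_close}
\|Y-I\|\le e^{\pi\eta}-1\le\min\{4\eta,1/5\}.
\end{equation}
Take the two inputs
\[
A_0=\frac{5}{4\kappa}I,\qquad A_1=\frac{5}{4\kappa}Y.
\]
Their singular values lie in $[1/\kappa,3/(2\kappa)]\subseteq[1/\kappa,3/4]$. Encode them by
\[
U_A=\begin{pmatrix}A&\sqrt{I-AA^\dagger}\\ \sqrt{I-A^\dagger A}&-A^\dagger\end{pmatrix}.
\]
The matrix $A_0$ is scalar, and $\sqrt{1-x^2}$ is Lipschitz on $[0,3/4]$. So (\ref{eq_close}) gives $\|U_{A_0}-U_{A_1}\|=O(\eta/\kappa)$. Replacing the queries one at a time~\cite{BBBV}, we see that the unitaries performed by an $m$-query circuit on the two inputs differ in norm by
\begin{equation}\label{eq_hybrid}
O\big(m/(\kappa\ln n)\big).
\end{equation}

The matrix $e^{2i\eta T}$ is upper triangular with unit diagonal. By uniqueness of the QR decomposition, the two Gram-Schmidt transforms are $Q_0=I$ and $Q_1=e^{-i\eta S}$.

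Let $u$ and $u'$ be the orthonormal vectors with entries $u_j=n^{-1/2}$ and $u'_j=(-1)^jn^{-1/2}$. With $h_j=\sum_{\ell=1}^j1/\ell$, we have $(Su)_j=(h_j+h_{n-1-j})u_j$. From $\ln(j+1)\le h_j\le1+\ln(j+1)$ we obtain
\[
\frac1n\sum_{j=0}^{n-1}(h_j-\ln n)^2\le1+\int_0^1\ln^2x\,dx=3.
\]
Thus $\|(S-2\ln n)u\|\le2\sqrt3<4$. Partial sums of the alternating harmonic series have modulus at most $1$, so $\|Su'\|\le2$. Using $2\eta\ln n=\pi$ and the spectral theorem,
\begin{equation}\label{eq_flip}
\|Q_1^\dagger u+u\|\le4\eta,\qquad\|Q_1^\dagger u'-u'\|\le2\eta.
\end{equation}
In particular $\|Q_0-Q_1\|\ge2-4\eta>1$. Any $(1/4)$-encodings of $Q_0$ and $Q_1$ differ by at least $1/2$, and (\ref{eq_hybrid}) gives $m=\Omega(\kappa\ln n)$.

For (b), take $v=(u+u')/\sqrt2$, which is supported on the even indices. By (\ref{eq_flip}), $Q_1^\dagger v$ is within $5\eta\le1/4$ of $(u'-u)/\sqrt2$, which is supported on the odd indices. A correct sampler therefore outputs an even index with probability at least $3/4$ on $A_0$, and at most $1/16+1/4$ on $A_1$. After deferring its measurements, (\ref{eq_hybrid}) again gives $m=\Omega(\kappa\ln n)$.

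\emph{Dependence on $\epsilon$.} We use the polynomial method~\cite{BBCMW}. Let $A={\rm diag}(\sin\theta,1,\dots,1)$ for any $n\ge1$. Encode its first entry by
\[
\begin{pmatrix}\sin\theta&\cos\theta\\ \cos\theta&-\sin\theta\end{pmatrix}
\]
and the other entries independently of $\theta$. The real part of the $(0,0)$ entry of the circuit is a trigonometric polynomial of degree at most $m$, bounded by $1$. Whenever $|\sin\theta|\ge1/\kappa$, it is within $\epsilon$ of $Q_{00}={\rm sgn}(\sin\theta)$.

Averaging over $\theta$ and $\pi-\theta$ gives a polynomial of degree at most $m$ in $x=\sin\theta$. Its odd part $p$ satisfies the same bounds. Then $1-p(x)^2$ is a polynomial of degree at most $m$ in $y=x^2$. It equals $1$ at $y=0$ and has modulus at most $2\epsilon$ on $[\kappa^{-2},1]$. By the extremal growth of the Chebyshev polynomial $\mathsf T_m$,
\[
1\le2\epsilon\,\mathsf T_m\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le2\epsilon\Big(\frac{\kappa+1}{\kappa-1}\Big)^m\le2\epsilon\,e^{4m/\kappa}.
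\]
Hence $m\ge(\kappa/8)\ln(1/\epsilon)$ for $\epsilon\le1/4$. This proves (a) for bounded $n$. For large $n$, take the larger of the two lower bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm_poly}}\label{app_poly}

\begin{proof}
For the roots of unity, let $\Phi_{xk}=z_x^k/\sqrt n$ and let $\dist$ be the cyclic distance of indices. For the Chebyshev nodes, let $\Phi_{x0}=1/\sqrt n$ and $\Phi_{xk}=\sqrt{2/n}\cos k\theta_x$ for $k\ge1$, and let $\dist(x,y)=|x-y|$. In both cases $\Phi$ is unitary, and its $k$-th column is a polynomial of degree $k$ in $z_x$ with positive leading coefficient. Thus $Q_w$ is the Gram-Schmidt transform of $A={\rm diag}(\sqrt w)\,\Phi$. For a set $\mathcal I$ of indices, write $w(\mathcal I)=\sum_{x\in\mathcal I}w_x$ and $\check w(\mathcal I)=\sum_{x\in\mathcal I}w_x^{-1}$.

\emph{The subspaces.} The matrix $X_j=AE_jA^{-1}$ is idempotent and has the same range as $P_j$. For a unit vector $h$ in that range, $\|X_j^\dagger h\|\ge\<h,X_jh\>=1$. All nonzero singular values of $X_j$ are therefore at least $1$. Its entries are
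\[
(X_j)_{xy}=\sqrt{w_x/w_y}\;\Gamma_j(x,y),\qquad\Gamma_j=\Phi E_j\Phi^\dagger.
\]
We claim that
\begin{equation}\label{eq_kernel}
|\Gamma_j(x,y)|\le\min\{1,1/\dist(x,y)\}.
\end{equation}
The bound $1$ holds because $\Gamma_j$ is a projector. For the roots of unity and $x\ne y$, the geometric sum has modulus at most $1/(n|\sin(\pi(x-y)/n)|)$, which suffices. For the Chebyshev nodes and $j\ge1$,
\[
\Gamma_j(x,y)=\frac1{2n}\sum_\pm\frac{\sin\big((j-\frac12)(\theta_x\pm\theta_y)\big)}{\sin\big(\frac12(\theta_x\pm\theta_y)\big)},
\]
and $\sin\frac{\theta_x+\theta_y}2\ge|\sin\frac{\theta_x-\theta_y}2|\ge|x-y|/n$. This proves (\ref{eq_kernel}). The closed forms also show that $\Gamma_j(x,y)$ is efficiently computable.

\emph{Block-encoding $X_j$.} For $0\le s\le L$ let $\mathcal I_s(x)=\{y:\dist(x,y)<2^s\}$. Let $s(x,y)$ be the least $s$ with $y\in\mathcal I_s(x)$. Define two isometries by
\begin{align*}
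V_{\rm in}|y\>&=\sum_{s=0}^L\ \sum_{x\in\mathcal I_s(y)}\sqrt{\frac{w_x}{(L+1)\,w(\mathcal I_s(y))}}\ |s,x,y\>,\\
V_{\rm out}|x\>&=\sum_{s=0}^L\ \sum_{y\in\mathcal I_s(x)}\sqrt{\frac{w_y^{-1}}{(L+1)\,\check w(\mathcal I_s(x))}}\ |s,x,y\>.
\end{align*}
They can be prepared one bit at a time~\cite{GR} with $O(L)$ oracle calls. Indeed, each conditional probability is a ratio of sums over at most two intervals.

Let $\Delta_j$ be diagonal in the basis $|s,x,y\>$. Its entry is zero unless $s=s(x,y)$, and is then
\[
\frac{\Gamma_j(x,y)}{6\sqrt\omega}\sqrt{w(\mathcal I_s(y))\,\check w(\mathcal I_s(x))}.
\]
For $s=s(x,y)$, (\ref{eq_kernel}) gives $|\Gamma_j(x,y)|\le2^{1-s}$. Also $\mathcal I_s(x)\cup\mathcal I_s(y)$ is an interval with at most $3\cdot2^s$ points. By (\ref{eq_A2}), the square root is at most $3\cdot2^s\sqrt\omega$. Hence $\|\Delta_j\|\le1$, and $\Delta_j$ is block-encoded by a controlled rotation of one ancilla. Comparing entries,
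\[
V_{\rm out}^\dagger\Delta_jV_{\rm in}=X_j/\beta,\qquad\beta=6(L+1)\sqrt\omega.
\]
The construction works with $j$ held in a register. Treating this circuit as the oracle and taking $B=X_j/(2\beta)$, we see that $I-2P_j$ is a gapped reflection of cost $2\beta$.

\emph{Starting states.} Put $\phi_{xk}=\sqrt{n/2}\,\Phi_{xk}$, which has modulus at most $1$. Given $k$, we can prepare and test the state
\[
|\psi_k\>=\sum_x\sqrt{w_x}\,|x\>\Big(\phi_{xk}|0\>+\sqrt{1-|\phi_{xk}|^2}\,|1\>\Big)
\]
with $O(L)$ oracle calls. Its component with last qubit $0$ is $\sqrt{n/2}\,a_k$.

The vector $b_k={\rm diag}(w^{-1/2})\Phi e_k$ satisfies $\<b_k,a_\ell\>=\delta_{k\ell}$. Hence $\<b_k,(I-P_k)a_k\>=1$, and so $\<t_k,a_k\>=\|(I-P_k)a_k\|\ge1/\|b_k\|$. Applying (\ref{eq_A2}) to the set of all indices gives $\|b_k\|^2\le(2/n)\sum_xw_x^{-1}\le2n\omega$. The overlap of $|\psi_k\>$ with $|t_k\>|0\>$ is therefore real and at least $1/(2\sqrt\omega)$.

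\emph{The transform.} Conditioned on $k$, prepare $|\psi_k\>$ and apply Lemma~\ref{lem_fp} with $\gamma=1/(2\sqrt\omega)$ and $\delta=\epsilon/3$. The target is tested as in (\ref{eq_diff}), using the projectors $P_j\otimes|0\>\<0|$. Then erase $k$ by the inverse of the binary search in Lemma~\ref{lem_search}. As in Appendix~\ref{app_upper}, this circuit $(\epsilon/3)$-encodes $Q_w$. It contains $M=O(L+\sqrt\omega\log(3/\epsilon))$ gapped reflections.

Implement each reflection separately by Lemma~\ref{lem_compose}, with fresh ancillas and error $\epsilon/(3M)$. The total number of uses of the block-encoding of $X_j$ is
\[
O\big(M\beta\log(M/\epsilon)\big)=\omega\,\polylog(n\omega/\epsilon).
\]
Finally, (\ref{eq_A2}) implies $w_x\ge1/(\omega n^2)$. Every nonempty sum used above therefore lies between $1/\poly(n\omega)$ and $\poly(n\omega)$. Arithmetic with $O(\log(n\omega/\epsilon))$ bits implements each rotation to any prescribed inverse polynomial accuracy in $n\omega/\epsilon$. These errors add over the final circuit and can be kept below $\epsilon/3$.
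\end{proof}

\end{document}
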